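# Exceptional families of elements and the Kadec–Klee property of cones in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Isac and Li proved that, in a uniformly convex and uniformly smooth Banach space, the complementarity problem for a $J$-completely continuous field $J-T$ has a solution or an exceptional family of elements. We find the exact scope of this alternative. On a closed convex cone $K$ in an arbitrary real Banach space, it holds for all such fields if and only if the bounded subsets of $K$ are relatively weakly compact and the norm has the Kadec–Klee property on $K$. It extends to all $k$-set contractions $T$ (for the Hausdorff measure of noncompactness), for some $k>0$, if and only if the Kadec–Klee property holds moreover with a quadratic estimate. For the positive cones of $\ell^p$ and $L^p[0,1]$, $1<p<\infty$, we determine all admissible $k$. For $J$-completely continuous fields, a form of the alternative with arbitrarily small errors holds in every real Banach space.

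**Key words:** Exceptional family of elements (EFE), Complementarity, Kadec–Klee property, Generalized projection, $k$-set contraction

## INTRODUCTION

Exceptional families of elements (EFE) reduce existence questions in complementarity theory to a priori estimates. The reduction rests on an alternative, proved in $\mathbb R^n$ in (Isac *et al*., 1997): if the problem for a continuous mapping has no solution, then the mapping has an EFE. In Hilbert spaces, alternatives of this kind are known for completely continuous fields (Isac, 2001), for $k$-set fields (Isac and Cojocaru, 2002) and for set-valued mappings (Liu, 2013). An approach through the Skrypnik degree is given in (Carbone and Zabreiko, 2003).

Isac and Li (2005, Theorem 4) proved the alternative in uniformly convex and uniformly smooth Banach spaces. They treat fields $J-T$, where $J$ is the duality mapping and $T$ is completely continuous, by means of the generalized projection of Alber (1996). Exceptional families for multivalued problems in more general spaces were studied later in (Bianchi *et al*., 2006; Chiang, 2010). These works give sufficient conditions for an alternative to hold. In this paper we ask what the alternative requires of the space and of the cone.

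Our main result, Theorem 2, places the alternative for $k$-set contractions $T$ between two inequalities for the norm, which differ only by a constant factor. For $k=0$ they coincide. Thus the conclusion of the Isac–Li theorem holds on a closed convex cone exactly when its bounded subsets are relatively weakly compact and the norm has the Kadec–Klee property on it (Theorem 3). In particular, it holds on all closed convex cones of a Banach space exactly when the space is reflexive and has the Kadec–Klee property.

For the positive cones of the classical spaces, Theorem 4 gives the exact range of $k$. It is $k<1$ in $\ell^p$ for $1<p\le2$ and in $L^2[0,1]$, it is $k\le p-1$ in $L^p[0,1]$ for $1<p<2$, and it is $k=0$ in both $\ell^p$ and $L^p[0,1]$ for $2<p<\infty$. Theorem 5 shows that, for completely continuous $T$, an approximate alternative holds with no geometric assumption.

The sufficiency proof in Theorem 2 follows the Galerkin method of (Brézis, 1968; Browder and Hess, 1972), and for $k=0$ in reflexive spaces this direction is essentially contained in that theory. To our knowledge, the converse, the criterion for $k>0$ and the exact ranges outside Hilbert space are new. The nearest converse we know is that a space is reflexive exactly when all generalized projections onto nonempty closed convex sets exist (Khan *et al*., 2022, Theorem 2.8). Our counterexamples adapt the idea of Klee (1955) of moving points along a closed topological ray. Theorem 5 relies on the parametric variational method of Georgiev (2005).

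## PRELIMINARY

Throughout, $E$ is a real Banach space with dual $E^*$, and $K\subset E$ is a closed convex cone, not necessarily pointed. Weak convergence is written $\rightharpoonup$. We put $K_r=\{x\in K:\|x\|\le r\}$, $K_\infty=K$, and
$$K^*=\{y\in E^*:\langle y,u\rangle\ge0\ \ \forall u\in K\},\qquad N_K(x)=\{y\in E^*:\langle y,u-x\rangle\le0\ \ \forall u\in K\}.$$
For $x\in K$ we have $N_K(x)=\{y\in-K^*:\langle y,x\rangle=0\}$. The duality mapping
$$J(x)=\{j\in E^*:\langle j,x\rangle=\|x\|^2=\|j\|^2\}$$
is the subdifferential of $\frac12\|\cdot\|^2$. It is homogeneous, and it may be multivalued.

The Hausdorff measure of noncompactness $\chi(A)$ of a bounded subset $A$ of a Banach space is the infimum of all $\rho>0$ such that finitely many balls of radius $\rho$ in that space cover $A$. It is monotone, and it vanishes exactly on the relatively compact sets. For bounded sequences we use three elementary facts.

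- We have $\chi(\{z_n\})\le\limsup\|z_n-w\|$ for every $w$.
- If $\|a_n-z_n\|\to0$, then $\chi(\{a_n\})=\chi(\{z_n\})$.
- If $\rho>\chi(\{z_n\})$, then a subsequence of $(z_n)$ lies in one ball of radius $\rho$.

Besides the fixed point theorems of Kakutani and Schauder, we need the following classical results.

**Theorem 1** (James, 1964; Floret, 1980)

(a) A nonempty bounded closed convex subset of $E$ on which every element of $E^*$ attains its supremum is weakly compact.

(b) Every point in the weak closure of a relatively weakly compact set $A\subset E$ is the weak limit of a sequence in $A$.

(c) If $S$ is a compact Hausdorff space, then every subset of $C(S)$ which is compact for pointwise convergence is sequentially compact for pointwise convergence.

**Lemma 1** Let $D\subset E$ be nonempty, closed and convex, and let $g,g'$ be continuous convex functions on $E$. Then $\partial(g+g')=\partial g+\partial g'$. A point $x\in D$ minimizes $g$ on $D$ if and only if some $v\in\partial g(x)$ satisfies $\langle v,u-x\rangle\ge0$ for all $u\in D$.

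**Proof** Both statements are cases of the Moreau–Rockafellar sum rule; see (Phelps, 1993). ∎

We now name the geometric conditions.

**Definition 1** A *test sequence* in $K$ is a sequence $x_n\in K$ with $x_n\rightharpoonup x$ and $\|x_n-x\|\to d>0$. Let $c\ge0$. The cone $K$ has *property $(KK_c)$* if $K_1$ is weakly compact and every test sequence satisfies
$$\limsup\|x_n\|^2>\|x\|^2+cd^2 .$$
It has *property $(S_c)$* if $K_1$ is weakly compact and every test sequence satisfies
$$\limsup\,\langle j_n,x_n-x\rangle>cd^2\quad\text{for all choices of } j_n\in J(x_n).$$

**Remark** The norm has the *Kadec–Klee property on $K$* if $x_n\in K$, $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. Since the norm is weakly lower semicontinuous, $(KK_0)$ says exactly that $K_1$ is weakly compact and the norm has the Kadec–Klee property on $K$.

## COMPLEMENTARITY PROBLEMS FOR $J$-$k$-SET FIELDS

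**Definition 2** Let $k\ge0$. A mapping $T$ from $K$ (or from $E$) into $E^*$ is a *$k$-set contraction* if it is continuous, is bounded on bounded sets, and satisfies $\chi(T(A))\le k\chi(A)$ for all bounded $A$. We then call $f=J-T$ a *$J$-$k$-set field*.

We do not assume $k<1$. The case $k=0$ gives the $J$-completely continuous fields of (Isac and Li, 2005), except that $T$ need only be defined on $K$. All our counterexamples will be defined on $E$.

The complementarity problem is
$$NCP(f,K):\quad\text{find } x\in K \text{ and } v\in f(x)\text{ with } v\in K^*,\ \langle v,x\rangle=0 .$$
When $E$ is smooth, this is the usual single-valued problem. By the description of $N_K(x)$ above, $x\in K$ is a solution if and only if
$$T(x)\in J(x)+N_K(x).\tag{1}$$

## THE GENERALIZED PROJECTION ONTO A CONE

For $y\in E^*$ put
$$\Phi_y(x)=\tfrac12\|x\|^2-\langle y,x\rangle ,$$
and let $\pi_K(y)$ be the set of minimizers of $\Phi_y$ on $K$. This is Alber's generalized projection. In a general space it may be empty or contain several points (Khan *et al*., 2022). For $x\in K$, Lemma 1 gives
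$$x\in\pi_K(y)\iff y\in J(x)+N_K(x).\tag{2}$$
By (1), the solutions of $NCP(J-T,K)$ are therefore the points $x$ with $x\in\pi_K(T(x))$.

**Lemma 2** Let $y\in E^*$, $\sigma=\sup_{u\in K_1}\langle y,u\rangle$ and $0<r\le\infty$. A point $x\in K_r$ minimizes $\Phi_y$ on $K_r$ if and only if $\|x\|=\min\{r,\sigma\}$ and $\langle y,x\rangle=\sigma\|x\|$. Consequently:

(a) If $x\in\pi_K(y)$, then $\|x\|\le\|y\|$ and $\langle y,x\rangle=\|x\|^2$.

(b) If $x$ minimizes $\Phi_y$ on $K_r$, with $r<\infty$, then either $x\in\pi_K(y)$, or $\|x\|=r$ and $\mu x\in\pi_K(y)$ for some $\mu>1$.

(c) If $\pi_K(y)\ne\emptyset$ for every $y\in E^*$, then $K_1$ is weakly compact.

**Proof** For $u\in K$ we have $\Phi_y(u)\ge\frac12\|u\|^2-\sigma\|u\|$, with equality exactly when $\langle y,u\rangle=\sigma\|u\|$. If $\sigma=0$, the only minimizer is $0$. If $\sigma>0$, there are unit vectors $u\in K$ with $\langle y,u\rangle$ arbitrarily close to $\sigma$. Hence $\inf_{K_r}\Phi_y$ is the minimum of $\frac12s^2-\sigma s$ over $0\le s\le r$, which is attained only at $s=\min\{r,\sigma\}$. This proves the characterization, and (a) follows.

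In (b), the first case occurs if $\sigma\le r$, and the second, with $\mu=\sigma/r$, if $\sigma>r$. In (c), each $y$ attains its supremum on $K_1$: at $0$ if $\sigma=0$, and at $x/\|x\|$ with $x\in\pi_K(y)$ otherwise. So Theorem 1(a) applies. ∎

The next lemma is needed only for Theorem 5. It is a simple instance of the parametric variational principles of (Georgiev, 2005; Deville and Procházka, 2009). We include a proof, based on the iteration of Borwein and Preiss (1987).

**Lemma 3** Let $C\subset E^*$ be nonempty and compact, and let $r,\varepsilon\in(0,\infty)$. There is a continuous $s:C\to K_r$ such that, for each $y\in C$, the point $s(y)$ minimizes $\Phi_{y+\omega}$ on $K_r$ for some $\omega\in E^*$ with $\|\omega\|\le\varepsilon$.

**Proof** Call $F:C\times K_r\to\mathbb R$ admissible if it is bounded, it is convex in the second variable, and the functions $F(\cdot,x)$ are equicontinuous. Then $m(y)=\inf_xF(y,x)$ is continuous. Given $\delta>0$, the open sets $\{y:F(y,x)<m(y)+\delta\}$, $x\in K_r$, cover $C$. A finite partition of unity and convexity give a continuous $s:C\to K_r$ with $F(y,s(y))\le m(y)+\delta$. Call such an $s$ a $\delta$-selection.

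For $n\ge0$ put $\varepsilon_n=2^{-n-1}\varepsilon$ and $\delta_n=2^{-n}\varepsilon_n$. Start from $F_0(y,x)=\Phi_y(x)$. Given $F_n$, choose a $\delta_n$-selection $s_n$ and set
$$F_{n+1}(y,x)=F_n(y,x)+\varepsilon_n\|x-s_n(y)\|.$$
Each $F_n$ is admissible. Taking $x=s_n(y)$ shows that the infima satisfy $m_{n+1}\le m_n+\delta_n$. Therefore
$$\varepsilon_n\|s_{n+1}(y)-s_n(y)\|=(F_{n+1}-F_n)(y,s_{n+1}(y))\le m_{n+1}(y)+\delta_{n+1}-m_n(y)\le2\delta_n .$$
So $s_n$ converges uniformly to a continuous $s:C\to K_r$.

The function $P_y=\sum_n\varepsilon_n\|\cdot-s_n(y)\|$ is convex and $\varepsilon$-Lipschitz on $E$, and $F_n(y,\cdot)\to\Phi_y+P_y$ uniformly on $K_r$. Hence $s(y)$ minimizes $\Phi_y+P_y$ on $K_r$. By Lemma 1, it minimizes $\Phi_{y+\omega}$ on $K_r$ for some $\omega\in-\partial P_y(s(y))$, and $\|\omega\|\le\varepsilon$. ∎

## EXCEPTIONAL FAMILIES OF ELEMENTS IN ARBITRARY BANACH SPACES

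We use the notion of Isac and Li (2005), written so as to allow a multivalued $J$.

**Definition 3** A family $\{x_r\}_{r>0}\subset K$ is an *EFE* for $f=J-T$ if $\|x_r\|\to\infty$ as $r\to\infty$ and, for each $r$, there is $\mu_r>1$ with
$$T(x_r)\in J(\mu_rx_r)+N_K(\mu_rx_r).$$

By (2), the last condition means that $\mu_rx_r\in\pi_K(T(x_r))$.

**Definition 4** The cone $K$ has *property $(A_k)$* if, for every $J$-$k$-set field $f$ on $K$, the problem $NCP(f,K)$ has a solution or $f$ has an EFE.

Clearly $(A_k)$ implies $(A_{k'})$ for $0\le k'\le k$. The theorem of Isac and Li states that $(A_0)$ holds when $E$ is uniformly convex and uniformly smooth.

Exceptional families are usually excluded by Isac's condition $(\Theta)$.

**Definition 5** The field $f=J-T$ satisfies *condition $(\Theta)$* if there is $\rho>0$ such that, for all $x\in K$ with $\|x\|>\rho$ and all $v\in f(x)$, some $u\in K$ satisfies $\|u\|<\|x\|$ and $\langle v,x-u\rangle\ge0$.

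**Proposition 1** A field satisfying $(\Theta)$ has no EFE. If $T(K)$ is bounded, then $J-T$ satisfies $(\Theta)$.

**Proof** We argue as in (Isac and Li, 2005, Theorem 5). An EFE provides $x\in K$ with $\|x\|>\rho$, $\mu>1$ and $j\in J(x)$ such that $T(x)-\mu j\in N_K(\mu x)$. Choose $u$ for $v=j-T(x)$. Since $\mu u\in K$, we have $\langle T(x)-\mu j,x-u\rangle\ge0$. Hence
$$0\le\langle v,x-u\rangle\le(1-\mu)\langle j,x-u\rangle\le(1-\mu)\|x\|(\|x\|-\|u\|)<0,$$
a contradiction. For the second assertion, take $u=0$ and $\rho>\sup_K\|T\|$. ∎

The following construction produces fields for which both sides of the alternative fail.

**Proposition 2** Let $k\ge0$ and $\delta>0$, and let $\gamma:[1,\infty)\to E^*$ be bounded and continuous. Assume that

(i) $\chi(\{z_i\})\ge\delta$ whenever $t_i\to\infty$ and $z_i\in\pi_K(\gamma(t_i))$;

(ii) $\chi(\gamma([1,\infty)))\le k\delta$.

Then there is a continuous $h:E\to[2,\infty)$ such that
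$$h(z)>t\quad\text{for all } t\ge1 \text{ and } z\in\pi_K(\gamma(t)),\tag{3}$$
and $T=\gamma\circ h$ is a $k$-set contraction on $E$ with bounded range. The problem $NCP(J-T,K)$ has no solution, and $J-T$ has no EFE.

**Proof** Let $Z_n=\bigcup_{n\le t\le n+1}\pi_K(\gamma(t))$, and define
$$h(x)=2+\sup_{n\ge1}\ n\max\{0,\,1-n\operatorname{dist}(x,Z_n)\},$$
where the $n$th term is zero if $Z_n$ is empty.

Let $A\subset E$ be bounded with $\chi(A)<\delta$. We claim that all but finitely many terms vanish identically on $A$. Otherwise there are $n_i\to\infty$, $a_i\in A$ and $z_i\in Z_{n_i}$ with $\|a_i-z_i\|<1/n_i$. Then $\chi(\{z_i\})=\chi(\{a_i\})<\delta$, contrary to (i).

The claim, applied to balls of radius $\delta/2$, shows that $h$ is finite and continuous. On $Z_n$ we have $h\ge n+2$, which gives (3).

If $\chi(A)<\delta$, the claim also shows that $h$ is bounded on $A$, so $T(A)$ is relatively compact. If $\chi(A)\ge\delta$, then (ii) gives $\chi(T(A))\le k\delta\le k\chi(A)$. Thus $T$ is a $k$-set contraction.

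A solution $x$ would belong to $\pi_K(\gamma(h(x)))$, and (3) would give $h(x)>h(x)$. There is no EFE by Proposition 1. ∎

## APPLICATIONS TO THE SOLVABILITY OF COMPLEMENTARITY PROBLEMS

We can now prove the main result.

**Theorem 2** Let $K$ be a closed convex cone in a real Banach space $E$, and let $k\ge0$. Then
$$(KK_{2k})\ \Longrightarrow\ (S_k)\ \Longrightarrow\ (A_k)\ \Longrightarrow\ (KK_{k/16}).$$

**Proof** The first implication follows from the subgradient inequality
$$\langle j_n,x_n-x\rangle\ge\tfrac12\|x_n\|^2-\tfrac12\|x\|^2 .$$

*Proof that $(S_k)$ implies $(A_k)$.* Let $T:K\to E^*$ be a $k$-set contraction. By Lemma 2(b), it suffices to find, for each $r>0$, a point $x\in K_r$ which minimizes $\Phi_{T(x)}$ on $K_r$. Indeed, either one of these points is a solution, or together they form an EFE.

Fix $r$, and let $F$ be a finite-dimensional subspace of $E$. Assign to each $x\in K_r\cap F$ the set of minimizers of $\Phi_{T(x)}$ on $K_r\cap F$. This mapping has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point $x_F$. By Lemma 1, there is $j_F\in J(x_F)$ with
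$$\langle j_F-T(x_F),u-x_F\rangle\ge0\quad\text{for all }u\in K_r\cap F.\tag{4}$$
Order the subspaces by inclusion, and let $x\in K_r$ be a weak cluster point of the net $(x_F)$.

Fix $u\in K_r$. The point $x$ is in the weak closure of $\{x_F:x,u\in F\}$. By Theorem 1(b), there are subspaces $F_n$ containing $x$ and $u$ such that $x_n:=x_{F_n}\rightharpoonup x$.

We claim that $x_n\to x$. If not, pass to a subsequence with $\|x_n-x\|\to d>0$. Then $\chi(\{x_n\})\le d$. So, for each $\varepsilon>0$, the set $\{T(x_n)\}$ is covered by finitely many balls of radius $kd+\varepsilon$, with centres $y_1,\dots,y_m$. By (4), tested at $x$,
$$\langle j_{F_n},x_n-x\rangle\le\langle T(x_n),x_n-x\rangle\le\max_{i\le m}\langle y_i,x_n-x\rangle+(kd+\varepsilon)\|x_n-x\|.$$
Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain $\limsup\langle j_{F_n},x_n-x\rangle\le kd^2$. This contradicts $(S_k)$ and proves the claim.

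We may now pass to the limit in $\Phi_{T(x_n)}(x_n)\le\Phi_{T(x_n)}(u)$, which gives $\Phi_{T(x)}(x)\le\Phi_{T(x)}(u)$. Since $u\in K_r$ was arbitrary, $x$ is the required point.

*Proof that $(A_k)$ implies $(KK_{k/16})$.* If $T$ is constant, then $J-T$ has no EFE, by Proposition 1. So $(A_k)$ gives $\pi_K(y)\neq\emptyset$ for every $y$, and $K_1$ is weakly compact by Lemma 2(c).

Suppose that some test sequence satisfies $\limsup\|x_n\|^2\le\|x\|^2+kd^2/16$. We shall construct a path which satisfies the hypotheses of Proposition 2 with $\delta=d/8$.

*Step 1: choice of functionals.* Take $y\in J(x)$. Then $x$ minimizes $\Phi_y$ on $E$, and the numbers $\eta_n=\Phi_y(x_n)-\Phi_y(x)$ satisfy
$$\eta_n\ge0,\qquad\limsup\eta_n\le kd^2/32.\tag{5}$$
If $k=0$, pass to a subsequence with $\eta_n\le4^{-n}$. This bound is preserved in further subsequences.

Choose $\varphi_n$ in the closed unit ball $B^*$ of $E^*$ with $\langle\varphi_n,x_n-x\rangle=\|x_n-x\|$. Give $K_1$ its weak topology. Since $B^*$ is weak* compact, the restrictions of its elements form a pointwise compact subset of $C(K_1)$. By Theorem 1(c), we may assume that $\varphi_n\to\varphi$ pointwise on $K$, for some $\varphi\in B^*$.

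Put $\psi_n=\varphi_n-\varphi$. Then $\psi_n\to0$ pointwise on $K$, and
$$\langle\psi_n,x_n\rangle=\|x_n-x\|+\langle\varphi_n,x\rangle-\langle\varphi,x_n\rangle\to d.$$
By choosing a further subsequence inductively, we arrange that $|\langle\psi_{n+1},x_n\rangle|\le1/n$ and $|\langle\psi_n,x_{n+1}-x\rangle|\le1/n$. Since $\langle\psi_n,x\rangle\to0$, we then have
$$\langle\psi_n,x_n\rangle\to d,\qquad\langle\psi_{n+1},x_n\rangle\to0,\qquad\langle\psi_n,x_{n+1}\rangle\to0.\tag{6}$$

*Step 2: the path.* For $t=n+s$ with $n\ge1$ and $0\le s\le1$, set
$$\psi(t)=(1-s)\psi_n+s\psi_{n+1},\qquad\gamma(t)=y+\tau(t)\psi(t),$$
where $\tau(t)=kd/8$ if $k>0$, and $\tau(t)=2^{-t}$ if $k=0$. Note that $\psi(t)+\varphi\in B^*$.

If $k>0$, the path lies in the ball with centre $y-k\delta\varphi$ and radius $k\delta$. If $k=0$, then $\gamma(t)\to y$, so the range of $\gamma$ is relatively compact. In both cases hypothesis (ii) of Proposition 2 holds.

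*Step 3: an estimate for the projections.* Let $z\in\pi_K(\gamma(t))$, where $t=n+s$. Put $m=n$ if $s\le\frac12$, and $m=n+1$ otherwise. The inequalities $\Phi_{\gamma(t)}(z)\le\Phi_{\gamma(t)}(x_m)$ and $\Phi_y(z)\ge\Phi_y(x)$ give
$$\langle\psi(t),z\rangle\ge\langle\psi(t),x_m\rangle-\eta_m/\tau(t).$$
As $t\to\infty$, the first term on the right has lower limit at least $d/2$, by (6). If $k>0$, then $\limsup\eta_m/\tau(t)\le d/4$ by (5). If $k=0$, then $\eta_m/\tau(t)\le4^{-n}2^{n+1}\to0$. Hence, whenever $t_i\to\infty$ and $z_i\in\pi_K(\gamma(t_i))$,
$$\liminf\,\langle\psi(t_i),z_i\rangle\ge d/4.\tag{7}$$

*Step 4: noncompactness.* Take such $t_i$ and $z_i$. The sequence $(z_i)$ is bounded by Lemma 2(a). Let $\rho>\chi(\{z_i\})$, and put $\theta_i=\psi(t_i)+\varphi\in B^*$. After passing to a subsequence, we have $\|z_i-w\|\le\rho$ for some $w\in E$, and $\langle\theta_i,w\rangle$ converges.

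Let $\theta\in B^*$ be a weak* cluster point of this subsequence of $(\theta_i)$. Then $\theta=\varphi$ on $K$, and $\langle\theta_i-\theta,w\rangle\to0$. Since $z_i\in K$,
$$\langle\psi(t_i),z_i\rangle=\langle\theta_i-\theta,z_i\rangle\le2\rho+\langle\theta_i-\theta,w\rangle .$$
By (7), $\rho\ge d/8$. Thus hypothesis (i) of Proposition 2 holds as well, and that proposition contradicts $(A_k)$. ∎

For $k=0$ the chain of implications closes. Moreover, a Lipschitz condition on $T$ cannot make up for missing geometry.

**Theorem 3** For a closed convex cone $K$ in a real Banach space $E$, the following are equivalent.

(a) $K_1$ is weakly compact and the norm has the Kadec–Klee property on $K$.

(b) For every $J$-completely continuous field $f$, the problem $NCP(f,K)$ has a solution or $f$ has an EFE.

(c) $NCP(f,K)$ has a solution for every $J$-completely continuous field satisfying $(\Theta)$.

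(d) For some $L>0$, $NCP(J-T,K)$ has a solution for every $L$-Lipschitz mapping $T:E\to E^*$ with relatively compact range.

**Proof** Theorem 2 with $k=0$ gives (a)$\iff$(b). Proposition 1 gives (b)$\Rightarrow$(c)$\Rightarrow$(d).

Assume (d). Constant mappings and Lemma 2(c) show that $K_1$ is weakly compact. Suppose that the Kadec–Klee property fails on $K$. Steps 1–4 above, with $k=0$, give a path $\gamma(t)=y+2^{-t}\psi(t)$ with relatively compact range. Proposition 2 gives a continuous $h\ge2$ satisfying (3).

We have $\|\gamma'(t)\|\le4\cdot2^{-t}$ away from the integers. Hence $\Gamma(s)=\gamma(-\log_2s)$ is $6$-Lipschitz on $(0,\frac12]$. Put
$$g(u)=\inf_{w\in E}\Big\{2^{-h(w)}+\frac L6\|u-w\|\Big\}.$$
This function is $(L/6)$-Lipschitz, and $g\le2^{-h}$. It is positive because $h$ is locally bounded.

Thus $T=\Gamma\circ g$ is $L$-Lipschitz and has relatively compact range. We can write $T=\gamma\circ\tilde h$ with $\tilde h=-\log_2g\ge h$. A solution $u$ would satisfy $h(u)>\tilde h(u)$ by (3), which is impossible. This contradicts (d). ∎

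**Corollary 1** Every closed convex cone in $E$ has property $(A_0)$ if and only if $E$ is reflexive and has the Kadec–Klee property. The same is true if only pointed cones with nonempty interior are considered.

**Proof** Sufficiency follows from Theorem 3. For necessity, apply Theorem 3 to the cones $K=\{u:\|u\|\le2\langle y,u\rangle\}$ with $\|y\|=1$. These are pointed and have nonempty interior. The weakly compact set $K_1$ contains a ball, so $E$ is reflexive.

Now let $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$. We may assume $x\ne0$. Choose $y$ with $\|y\|=1$ and $\langle y,x\rangle=\|x\|$. Then $x_n\in K$ for large $n$, and so $x_n\to x$. ∎

**Corollary 2** A closed convex cone has property $(A_k)$ for some $k>0$ if and only if it has property $(KK_c)$ for some $c>0$. Under $(KK_c)$, the problem $NCP(f,K)$ has a solution for every $J$-$k$-set field with $k\le c/2$ that satisfies $(\Theta)$.

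**Proof** Combine Theorem 2 with Proposition 1. ∎

**Remarks** (i) The $\ell^2$-sum of the spaces $\ell^1_n$, $n\ge1$, is reflexive, is neither smooth nor strictly convex, and has no equivalent uniformly convex norm. Its test sequences satisfy $\|x_n\|^2\to\|x\|^2+d^2$. Hence all its closed convex cones have $(A_k)$ for $k<\frac12$.

(ii) Uniform smoothness together with strict convexity is not enough for $(A_0)$. On $\mathbb R\times\ell^2$, let $|\cdot|_0$ be the norm whose unit ball is the sum of $[-1,1]\times B_{\ell^2}$ and the Euclidean unit ball. Its dual norm is the sum of the Euclidean norm and an equivalent norm, and so is uniformly convex. Hence $|\cdot|_0$ is uniformly smooth. The norm given by
$$\|(a,u)\|^2=|(a,u)|_0^2+a^2+\sum_i2^{-i}u_i^2$$
is then uniformly smooth and strictly convex. For the unit vectors $e_n$ of $\ell^2$ we have $|(2,e_n)|_0=|(2,0)|_0=1$. So $(2,e_n)\rightharpoonup(2,0)$ and $\|(2,e_n)\|\to\|(2,0)\|$, and the Kadec–Klee property fails.

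## THE EXACT RANGE OF $k$ IN $\ell^p$ AND $L^p$

All the spaces in this section are covered by the theorem of Isac and Li when $k=0$. They behave quite differently when $k>0$.

**Theorem 4** Let $E=\ell^p$ or $E=L^p[0,1]$, with $1<p<\infty$, and define $I(E)$ by the table.

| $E$ | $I(E)$ |
|---|---|
| $\ell^p$ with $1<p\le2$, and $L^2[0,1]$ | $[0,1)$ |
| $L^p[0,1]$ with $1<p<2$ | $[0,\,p-1]$ |
| $\ell^p$ and $L^p[0,1]$ with $2<p<\infty$ | $\{0\}$ |

If $k\in I(E)$, every closed convex cone in $E$ has property $(A_k)$. If $k\ge0$ and $k\notin I(E)$, no closed convex cone containing the positive cone of $E$ has property $(A_k)$.

**Proof** Let $q=p/(p-1)$. For nonzero $x$ and $y$,
$$J(x)=\|x\|_p^{2-p}|x|^{p-1}\operatorname{sgn}x,\qquad J^{-1}(y)=\|y\|_q^{2-q}|y|^{q-1}\operatorname{sgn}y .$$
If $y\ge0$ and $K$ contains the positive cone, then $\pi_K(y)=\{J^{-1}(y)\}$, because the unique minimizer of $\Phi_y$ on $E$ lies in $K$.

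We also use the following estimate. If $\|\psi_i\|_q\le1$, $\psi_i\rightharpoonup0$ and $(z_i)$ is bounded in $E$, then
$$\chi(\{z_i\})\ge\liminf\langle\psi_i,z_i\rangle.\tag{8}$$
Indeed, along a subsequence with $\|z_i-w\|\le\rho$ we have $\langle\psi_i,z_i\rangle\le\rho+o(1)$.

*The case $p>2$.* Property $(A_0)$ holds by Corollary 1. Let $k>0$, and let $u_0,u_1,\dots$ be nonnegative unit vectors with disjoint supports. For $d>0$, the points $x_n=u_0+du_n$ form a test sequence with weak limit $u_0$. If $d$ is small enough, then
$$\|x_n\|^2=(1+d^p)^{2/p}\le1+d^p\le1+kd^2/16 .$$
So $(KK_{k/16})$ fails, and $(A_k)$ fails by Theorem 2.

*The case of $\ell^p$ with $p\le2$.* A test sequence converges coordinatewise. Hence $\|x_n\|\to a$, where $a^p=\|x\|^p+d^p$, and $|x_n|^{p-1}\operatorname{sgn}x_n\rightharpoonup|x|^{p-1}\operatorname{sgn}x$ in $\ell^q$. Therefore
$$\langle J(x_n),x_n-x\rangle\to a^2-a^{2-p}\|x\|^p=a^{2-p}d^p\ge d^2 .$$
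Thus $(S_k)$, and hence $(A_k)$, holds for $k<1$.

For $k=1$, put $\gamma(n+s)=(1-s)^{1/q}e_n+s^{1/q}e_{n+1}$ for $0\le s\le1$. This is a continuous path of nonnegative unit vectors of $\ell^q$ tending weakly to $0$, and $\langle\gamma(t),J^{-1}(\gamma(t))\rangle=1$. By (8), Proposition 2 applies with $\delta=k=1$. So $(A_1)$ fails.

*The case of $L^p$ with $p\le2$: sufficiency.* For $p=2$, test sequences satisfy $\langle x_n,x_n-x\rangle\to d^2$, which gives $(S_k)$ for $k<1$. For $p<2$ we use the inequality
$$\langle J(x')-J(x),x'-x\rangle\ge(p-1)\|x'-x\|^2+(2-p)(\|x'\|-\|x\|)^2 .\tag{9}$$
Without the last term, this is the known strong monotonicity of $J$; compare (Ball *et al*., 1994). We repeat the standard computation in order to keep that term.

By density and the continuity of $J$, we may assume that $x$ and $x'$ are linearly independent simple functions. For $0\le t\le1$ put
$$u=x'-x,\qquad w=x+tu,\qquad M(t)=\|w\|>0,\qquad G(t)=\int|w|^{p-1}(\operatorname{sgn}w)\,u .$$
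Then $G$ is absolutely continuous, $M'=M^{1-p}G$, and $\langle J(w),u\rangle=M^{2-p}G$. For all but finitely many $t$,
$$\frac{d}{dt}\langle J(w),u\rangle=(2-p)(M')^2+(p-1)M^{2-p}\int_{\{u\ne0\}}|w|^{p-2}u^2\ \ge\ (2-p)(M')^2+(p-1)\|u\|^2 .$$
The last step is Hölder's inequality with exponents $2/p$ and $2/(2-p)$. Integrating, and using $\int_0^1(M')^2\ge(M(1)-M(0))^2$, we obtain (9).

For a test sequence we have $\langle J(x),x_n-x\rangle\to0$. Also $\|x_n\|\not\to\|x\|$, by the Kadec–Klee property of $L^p$. So (9) gives
$$\limsup\langle J(x_n),x_n-x\rangle>(p-1)d^2 .$$
Thus $(S_{p-1})$ holds, and so does $(A_{p-1})$.

*The case of $L^p$ with $p\le2$: necessity.* Let $\xi_n$ be the Rademacher functions. For $t=n+s$ with $0\le s\le1$, put
$$\xi(t)=\xi_{n+1}\mathbf 1_{[0,s)}+\xi_n\mathbf 1_{[s,1]} .$$
This is a continuous path in $L^q$ of functions with values $\pm1$. It tends weakly to $0$. Indeed, for $w\in L^p$ the functions $w\mathbf 1_{[0,s)}$ and $w\mathbf 1_{[s,1]}$ form a compact subset of $L^p$, and the functionals $\xi_n$ tend to $0$ uniformly on that set.

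For $0<\varepsilon<1$ let $\gamma(t)=1+\varepsilon\xi(t)$, so that $\chi(\gamma([1,\infty)))\le\varepsilon$. We have
$$J^{-1}(\gamma(t))=\|\gamma(t)\|_q^{2-q}\,\big(a+b\,\xi(t)\big),\qquad\text{where } a\pm b=(1\pm\varepsilon)^{q-1}.$$
Here $q\ge2$, $1-\varepsilon\le\|\gamma(t)\|_q\le1+\varepsilon$ and $\int\xi(t)\to0$. Therefore
$$\liminf_{t\to\infty}\langle\xi(t),J^{-1}(\gamma(t))\rangle\ge\delta_\varepsilon:=(1+\varepsilon)^{2-q}\,\frac{(1+\varepsilon)^{q-1}-(1-\varepsilon)^{q-1}}2 .$$
By (8) and Proposition 2, $(A_k)$ fails whenever $k\ge\varepsilon/\delta_\varepsilon$. As $\varepsilon\to0$, this ratio tends to $1/(q-1)=p-1$. So $(A_k)$ fails for every $k>p-1$. For $p=2$ the ratio equals $1$, so $(A_1)$ fails too. ∎

## AN APPROXIMATE ALTERNATIVE IN EVERY BANACH SPACE

When condition (a) of Theorem 3 is violated, the exact alternative is false. The next result shows that arbitrarily small errors restore it.

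**Theorem 5** Let $K$ be a closed convex cone in a real Banach space, and let $f=J-T$ be a $J$-completely continuous field on $K$. At least one of the following holds.

(a) There are $\omega_n\in E^*$ with $\|\omega_n\|\to0$ and a bounded sequence $(x_n)$ such that $x_n$ solves $NCP(f-\omega_n,K)$.

(b) For every choice of numbers $\varepsilon_r>0$, $r>0$, there are $x_r\in K$, $\mu_r>1$ and $\omega_r\in E^*$ with
$$\|x_r\|=r,\qquad\|\omega_r\|\le\varepsilon_r,\qquad T(x_r)+\omega_r\in J(\mu_rx_r)+N_K(\mu_rx_r).$$

**Proof** Suppose that (a) fails, and fix $r>0$. Then there is $\varepsilon\in(0,\varepsilon_r]$ such that no problem $NCP(f-\omega,K)$ with $\|\omega\|\le\varepsilon$ has a solution in $K_r$.

The closed convex hull $C$ of $T(K_r)$ is compact. Let $s:C\to K_r$ be given by Lemma 3. By Schauder's theorem, $T\circ s$ has a fixed point $y\in C$. The point $x_r=s(y)$ satisfies $T(x_r)=y$, so it minimizes $\Phi_{T(x_r)+\omega_r}$ on $K_r$ for some $\omega_r$ with $\|\omega_r\|\le\varepsilon$.

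By the choice of $\varepsilon$, we have $x_r\notin\pi_K(T(x_r)+\omega_r)$. Now Lemma 2(b) and (2) give (b). ∎

**Corollary 3** In the setting of Theorem 5, suppose that there is $\lambda<1$ with $\langle T(x),x\rangle\le\lambda\|x\|^2$ for all $x\in K$ of sufficiently large norm. Then $NCP(f-y,K)$ has a solution for every $y$ in a norm-dense subset of $E^*$.

**Proof** Fix $y\in E^*$ and apply Theorem 5 to $f-y$. In case (b), with $\varepsilon_r=1$, Lemma 2(a) would give
$$r^2<\mu_rr^2=\langle T(x_r)+y+\omega_r,x_r\rangle\le\lambda r^2+(\|y\|+1)r$$
for all large $r$, which is impossible. So (a) holds, and $y+\omega_n\to y$. ∎

**Remark** For $K=E$ and $T=0$, Corollary 3 says that $J$ has dense range, which is the Bishop–Phelps theorem on norm-attaining functionals.

## COMMENTS

For $J$-completely continuous fields, Theorem 3 describes all closed convex cones on which the alternative of Isac and Li is valid. The same cones are exactly those on which their existence theorem under condition $(\Theta)$ is valid.

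For a fixed $k>0$ and a general cone, the sufficient condition $(KK_{2k})$ and the necessary condition $(KK_{k/16})$ differ by a factor of $32$, and we do not claim that these constants are optimal. Theorem 4 removes this gap for the positive cones of $\ell^p$ and $L^p[0,1]$. Its numerical values refer to the Hausdorff measure of noncompactness.
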